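\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=20mm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\dd}[1]{\,\mathrm{d}#1}
\newcommand{\smin}{\sigma_{\mathrm{min}}}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\asinh}{asinh}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\rmIm}{Im}
\DeclareMathOperator{\rmRe}{Re}

\title{Forward Stability of Quadrature-Based Algorithms for the Fractional Power and the Logarithm of Real Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

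\begin{document}
\maketitle

\begin{abstract}
Quadrature along the real axis is shown to compute $A^\alpha$ $(0<\alpha<1)$ and $\log(A)$ forward stably for every real matrix $A$, however nonnormal, that is not within rounding distance of a matrix with a nonpositive real eigenvalue.
The linear systems are assumed to be solved backward stably, and the quadrature rule must have positive weights and be sufficiently accurate near $A$.
The proof rests on a characterization of the condition number: for real $A$, the norm of the Fr\'echet derivative equals a weighted integral of $\|(tI+A)^{-1}\|^2$ up to a factor of at most the order $n$ of $A$.
Two rules that meet the requirements are given.
One is a double exponential formula.
The other uses backward stably computed eigenvalues and needs only $\calO(n\log^2(1/u))$ abscissas, where $u$ is the unit roundoff.
In contrast, the Schur method for the square root, the Schur--Pad\'e algorithm, and Schur-based inverse scaling and squaring are shown not to be forward stable: on explicit real triangular matrices, their relative error stays bounded away from zero while $u$ times the condition number tends to zero.
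Finally, the characterization is shown to fail for complex matrices, whichever integral path is used.
\end{abstract}

\section{Introduction}
Let $A$ be an $n\times n$ matrix with no eigenvalue on $(-\infty,0]$.
Its principal logarithm $\log(A)$ is the solution of $\exp(Y)=A$ whose eigenvalues have imaginary parts in $(-\pi,\pi)$, and its principal power is $A^\alpha=\exp(\alpha\log(A))$.
These functions appear, for example, in fractional diffusion \cite{burrage} and in matrix means \cite{fasi}.
We ask how accurately they can be computed in floating-point arithmetic with unit roundoff $u$.
The benchmark for a matrix function $f$ is the condition number
\begin{equation*}
 \cond(f,A)=\frac{\|L_f(A)\|\,\|A\|}{\|f(A)\|},
\end{equation*}
where $L_f(A)$ is the Fr\'echet derivative.
An algorithm is \emph{forward stable} if its relative error is at most $u(1+\cond(f,A))$ times a modest function of $n$, that is, comparable to the effect of rounding the input and the output \cite{higham-fm}.

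Tatsuoka, Sogabe, Miyatake, Kemmochi, and Zhang \cite{tatsuoka} applied the double exponential (DE) formula \cite{takahasi} to an integral equivalent to
\begin{equation}\label{eq:power}
 A^\alpha=\frac{\sin(\alpha\pi)}{\pi}A\int_0^\infty t^{\alpha-1}R(t)\dd{t},
 \qquad R(t)=(tI+A)^{-1},\quad 0<\alpha<1.
\end{equation}
They preferred \eqref{eq:power} to the Cauchy integral \cite{hale} because it keeps the arithmetic real and requires no choice of path for a general matrix.
Their analysis assumes exact arithmetic, and their first two accuracy tests were run in multiple precision, which excludes the errors of the matrix inversions.

There is a reason to be concerned about these errors.
A perturbation $E$ of the input changes $A^\alpha$, to first order, by a multiple of $\int t^\alpha R(t)ER(t)\dd{t}$.
In floating-point arithmetic, each abscissa has its own backward error, and so the natural error bound is a multiple of $\int t^\alpha\|R(t)\|^2\dd{t}$.
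For a nonnormal matrix, $R(t)$ can be enormous on the whole path, and any cancellation in the first integral is lost in the second.

In this paper, we show that for real matrices no harmful cancellation exists: the second integral is at most $n$ times the largest norm of the first over $\|E\|\le1$ (Theorem \ref{thm:cond}).
We deduce that quadrature is forward stable.
To state the result, let $\gamma$ be the backward error level of the linear algebra, so that $\gamma=\calO(n^3u)$ in the worst case, and suppose that the distance from the real matrix $A$ to the matrices with an eigenvalue on $(-\infty,0]$ is at least $8\gamma\|A\|$.
For $f(z)=z^\alpha$ and $f(z)=\log(z)$, we give $m$-point rules whose computed result $\hat Y$ satisfies
\begin{equation}\label{eq:intro}
 \frac{\|\hat Y-f(A)\|}{\|f(A)\|}\le\gamma\bigl(1+64\min\{m,n\}\cond(f,A)\bigr)
\end{equation}
(Theorems \ref{thm:stable} and \ref{thm:main}).
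No higher-order terms are neglected in \eqref{eq:intro}, and nothing is assumed about the eigenvectors or the field of values.
One of the rules is a DE formula.
The other is built from computed eigenvalues and always has $m=\calO(n\log^2(1/\gamma))$.

The standard dense algorithms are the Schur method for $A^{1/2}$ \cite{bjorck}, the Schur--Pad\'e algorithm \cite{higham-lin,higham-lin2}, and inverse scaling and squaring \cite{almohy}.
They usually behave forward stably in experiments.
However, the known residual bound for the square root contains the factor $\|A^{1/2}\|^2/\|A\|$ \cite[Ch.~6]{higham-fm}, which can be large.
We prove that these algorithms are not forward stable: they can have a relative error of order one on real matrices for which the right-hand side of \eqref{eq:intro} is nearly as small as $u^{1/2}$ (Theorem \ref{thm:schur}).
To our knowledge, no working-precision algorithm for $A^\alpha$ or $\log(A)$ had previously been proved forward stable for general real matrices.

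The closest earlier results are the following.
Integrals for the Fr\'echet derivative are given in \cite{dieci} for the logarithm and in \cite{cardoso} for the $p$th root, and the upper bound on $\|L_f(A)\|$ in Theorem \ref{thm:cond} is immediate from such integrals.
For Hermitian positive definite (HPD) matrices, that bound is an equality \cite{bhatia}, and a related positivity argument is classical for the Lyapunov equation \cite{hewer}.
Our contribution to Theorem \ref{thm:cond} is the lower bound for all real matrices.
Rounding errors in partial fractions for $\log(A)$ are analyzed in \cite{higham-pade} for $\|A-I\|<1$.
The DE formula for $\log(A)$ was introduced in \cite{tatsuoka-log}, and Okayama and Setogawa \cite{okayama} bound its error in exact arithmetic for diagonalizable matrices with positive eigenvalues.
Otsuka et al.\ \cite{otsuka} control the effect of inexact solves in \eqref{eq:power} for HPD matrices and ask for an extension to more general matrices.
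Theorem \ref{thm:stable} provides such a bound for real matrices, because it involves the solver only through its residuals.

Section \ref{sec:cond} characterizes the condition number.
Section \ref{sec:round} contains the rounding error analysis, and Section \ref{sec:rules} constructs the two rules.
Section \ref{sec:compare} treats the Schur-based algorithms and complex matrices, and Section \ref{sec:concl} concludes.

\textbf{Notation:}
The norm $\|\cdot\|$ is the 2-norm, $\smin$ is the smallest singular value, and $\kappa(A)=\|A\|\|A^{-1}\|$.
The derivative of $f$ at $A$ in the direction $E$ is $L_f(A,E)$.
For real $A$, we let $\|L_f(A)\|$ be the maximum of $\|L_f(A,E)\|$ over real $E$ with $\|E\|\le1$; allowing complex $E$ would only weaken our error bounds.
We put
\begin{equation*}
 \Delta(A)=\min_{t\ge0}\smin(tI+A)\le\|A\|.
\end{equation*}
This is the distance from $A$ to the matrices with an eigenvalue on $(-\infty,0]$, and for real $A$ it is attained by a real perturbation.

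\section{Condition number of real matrices}\label{sec:cond}
We consider functions of the form
\begin{equation}\label{eq:class}
 f(z)=f(\tau)+\int_{[0,\infty)}\left(\frac1{t+\tau}-\frac1{t+z}\right)\dd{\mu(t)}
 =f(\tau)+(z-\tau)\int_{[0,\infty)}\frac{\dd{\mu(t)}}{(t+\tau)(t+z)},
\end{equation}
where $f(\tau)$ is real and $\mu$ is a positive measure with $\int(1+t)^{-2}\dd{\mu}<\infty$.
If \eqref{eq:class} holds for one $\tau>0$, then it holds for all $\tau>0$ with the same $\mu$.
Our two examples have $\mathrm{d}\mu=c_\alpha t^\alpha\dd{t}$, where
\begin{equation}\label{eq:examples}
 f(z)=z^\alpha,\quad c_\alpha=\frac{\sin(\alpha\pi)}{\pi}\quad(0<\alpha<1),
 \qquad\text{or}\qquad
 f(z)=\log(z),\quad \alpha=0,\quad c_0=1.
\end{equation}
For $z^\alpha$ one may also take $\tau=0$, which gives \eqref{eq:power}.

If $\Delta(A)>0$, then $\|R(t)\|=\calO(1/(1+t))$ locally uniformly in $A$.
Hence, \eqref{eq:class} can be differentiated under the integral sign, and
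\begin{equation}\label{eq:frechet}
 L_f(A,E)=\int R(t)ER(t)\dd{\mu(t)}.
\end{equation}

\begin{theorem}\label{thm:cond}
Let $f$ be of the form \eqref{eq:class}, and let $A\in\bbR^{n\times n}$ satisfy $\Delta(A)>0$.
Let $m\le\infty$ be the number of points in the support of $\mu$.
Then,
\begin{equation}\label{eq:cond}
 \|L_f(A)\|\le\int\|R(t)\|^2\dd{\mu(t)}\le\min\{m,n\}\,\|L_f(A)\|.
\end{equation}
\end{theorem}

\begin{proof}
The first inequality follows from \eqref{eq:frechet}.
For the second, let $x,y\in\bbR^n$ be unit vectors and take $E=xy^\top$.
Then,
\begin{equation}\label{eq:square}
 \int\bigl(y^\top R(t)x\bigr)^2\dd{\mu(t)}=y^\top L_f(A,xy^\top)\,x\le\|L_f(A)\|.
\end{equation}
Because $A$ is real, the left-hand side is the squared norm of $y^\top R(\cdot)x$ in $L^2(\mu)$.

The maximizing vectors for $\|R(t)\|$ depend on $t$, and we deal with this by the standard Christoffel function argument.
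Every entry of $R(t)$ is a real polynomial of degree less than $n$ divided by $\det(tI+A)$.
Thus, the entries span a subspace of the real space $L^2(\mu)$ of dimension $d\le\min\{m,n\}$.
Let $\phi_1,\dots,\phi_d$ be an orthonormal basis of this subspace.
There are real matrices $C_j$ such that $R(t)=\sum_j\phi_j(t)C_j$ for $\mu$-almost all $t$, and \eqref{eq:square} becomes $\sum_j(y^\top C_jx)^2\le\|L_f(A)\|$.
For these $t$, the Cauchy--Schwarz inequality gives
\begin{equation*}
 \|R(t)\|^2=\max_{\|x\|=\|y\|=1}\Bigl(\sum_{j=1}^d\phi_j(t)\,y^\top C_jx\Bigr)^2
 \le\|L_f(A)\|\sum_{j=1}^d\phi_j(t)^2.
\end{equation*}
Integration with respect to $\mu$ completes the proof.
\end{proof}

\begin{remark}
For even $n$, the factor $n$ cannot be replaced by a number smaller than $n/2$.
Take $f=\log$ and a real normal matrix with eigenvalues $-j\pm\rmi\varepsilon$, $j=1,\dots,n/2$.
As $\varepsilon\to0$, the integral in \eqref{eq:cond} is asymptotic to $(n/2)\pi/\varepsilon$.
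The divided differences of $f$ at the eigenvalues are $\pi/\varepsilon+\calO(1)$ for conjugate pairs and $\calO(1)$ otherwise, and therefore $\|L_f(A)\|=\pi/\varepsilon+\calO(1)$.
\end{remark}

\begin{remark}
For every path in the Cauchy integral, $\|L_f(A)\|\le(2\pi)^{-1}\oint|f(z)|\,\|(zI-A)^{-1}\|^2|\mathrm{d}z|$.
Hence, for a real matrix, no path makes this measure of error amplification smaller than that of the real axis by more than a factor $n$.
\end{remark}

\section{Rounding error analysis of quadrature-based algorithms}\label{sec:round}
A \emph{positive rule} consists of abscissas $t_k>0$ and weights $w_k>0$, $k=1,\dots,m$.
Replacing $\mu$ in \eqref{eq:class} by the measure with mass $w_k$ at $t_k$ gives the approximation
\begin{equation}\label{eq:g}
 g(z)=f(\tau)+(z-\tau)\sum_{k=1}^m\frac{v_k}{t_k+z},\qquad v_k=\frac{w_k}{t_k+\tau}.
\end{equation}
The DE formula and the Gauss--Jacobi rules compared in \cite{tatsuoka} are positive rules.
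The function $g$ is itself of the form \eqref{eq:class}, so that Theorem \ref{thm:cond} applies to it.
Section \ref{sec:model} bounds the error made in evaluating $g(A)$, and Section \ref{sec:stable} relates this bound to the condition number of $f$.

\subsection{Error in the evaluation of a rule}\label{sec:model}
Algorithm \ref{alg:eval} evaluates $g(A)B$ for a real matrix $B$ with at most $n$ columns.
The cases of interest are $B=I$ and a single vector.

\begin{algorithm}[ht]
\caption{Evaluation of a positive rule}\label{alg:eval}
\begin{algorithmic}[1]
 \Statex \textbf{Input} $A$, $B$, $\tau$, and $t_k,w_k$ for $k=1,\dots,m$.
 \State Solve $(t_kI+A)X_k=B$ for $k=1,\dots,m$
 \State $W=\sum_{k=1}^m v_kX_k$, where $v_k=w_k/(t_k+\tau)$
 \Statex \textbf{Output} $Y=f(\tau)B+(A-\tau I)W\approx f(A)B$
\end{algorithmic}
\end{algorithm}

Let $\hat X_k$ and $\hat Y$ be the computed matrices, and put $\tilde Y=f(\tau)B+(A-\tau I)\sum_kv_k\hat X_k$.
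Our only assumptions on the arithmetic are that, for some $\gamma>0$,
\begin{align}
 \|(t_kI+A)\hat X_k-B\|&\le\gamma\,(t_k+\|A\|)\,\|\hat X_k\|\qquad(k=1,\dots,m),\label{eq:M1}\\
 \|\hat Y-\tilde Y\|&\le\gamma\Bigl(|f(\tau)|\,\|B\|+(\|A\|+\tau)\sum_kv_k\|\hat X_k\|\Bigr).\label{eq:M2}
\end{align}
In the standard model without overflow or underflow, they hold with $\gamma=\calO(n^3u)$ if Step 1 uses Householder QR factorization, Step 2 uses compensated summation, and $mu=\calO(1)$; see \cite[Thm.~19.5, Sects.~3.5 and 4.3]{higham-asna}.
Here, the scalars $t_k$, $v_k$, and $f(\tau)$ may have relative errors $\calO(u)$, and larger relative errors are simply added to $\gamma$.
For an iterative solver, \eqref{eq:M1} is a stopping criterion.

From now on, we write $\delta=\gamma\|A\|$ and assume
\begin{equation}\label{eq:posed}
 \Delta(A)\ge8\delta.
\end{equation}
In particular, $\gamma\le1/8$.
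If \eqref{eq:posed} fails, then a perturbation of relative size less than $8\gamma$ moves an eigenvalue onto the branch cut.

\begin{lemma}\label{lem:round}
Let $R_k=R(t_k)$, $\Gamma=\sum_kw_k\|R_k\|^2$, and $\Gamma'=\sum_kv_k\|R_k\|$.
Under \eqref{eq:M1}--\eqref{eq:posed},
\begin{equation*}
 \|\hat Y-g(A)B\|\le\gamma\bigl[\|g(A)\|+(\|A\|+\tau)(4\Gamma+5\Gamma')\bigr]\|B\|.
\end{equation*}
\end{lemma}

\begin{proof}
Put $a=\|A\|+\tau$ and $Z_k=(t_kI+A)\hat X_k-B$, so that $\hat X_k=R_kB+R_kZ_k$.
From $t_kR_k=I-AR_k$, we have
\begin{equation*}
 (t_k+\|A\|)\|R_k\|\le1+2\|A\|\|R_k\|\le\frac{3\|A\|}{\Delta(A)}\le\frac{3}{8\gamma}.
\end{equation*}
Thus, $\|R_kZ_k\|\le\|\hat X_k\|/2$ by \eqref{eq:M1}, and $\|\hat X_k\|\le2\|R_k\|\|B\|$.

The norm of $(A-\tau I)R_k=I-(t_k+\tau)R_k$ is bounded both by $a\|R_k\|$ and by $1+(t_k+\tau)\|R_k\|$.
Multiplying the first bound by $t_k$ and the second by $\|A\|$, and adding, we obtain
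\begin{equation*}
 (t_k+\|A\|)\,\|(A-\tau I)R_k\|\le a\bigl[2(t_k+\tau)\|R_k\|+1\bigr].
\end{equation*}
Consequently,
\begin{equation*}
 \|\tilde Y-g(A)B\|=\Bigl\|\sum_kv_k(A-\tau I)R_kZ_k\Bigr\|\le\gamma a(4\Gamma+2\Gamma')\|B\|.
\end{equation*}
Finally, \eqref{eq:g} gives $|f(\tau)|\le\|g(A)\|+a\Gamma'$, and so \eqref{eq:M2} gives $\|\hat Y-\tilde Y\|\le\gamma(\|g(A)\|+3a\Gamma')\|B\|$.
The sum of the last two bounds is the assertion.
\end{proof}

\subsection{Forward stability}\label{sec:stable}
We call a positive rule \emph{accurate at $A$} if, in exact arithmetic,
\begin{equation}\label{eq:acc}
 \|g(A')-f(A')\|\le\frac{\delta}{2}\|L_f(A)\|\qquad\text{for all }A'\in\bbC^{n\times n}\text{ with }\|A'-A\|\le\delta.
\end{equation}
This only requires the quadrature error near $A$ to be below the error level at which we aim.

\begin{theorem}\label{thm:stable}
Let $f$ be of the form \eqref{eq:class} and $A\in\bbR^{n\times n}$.
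Assume \eqref{eq:M1}--\eqref{eq:posed}, and let the positive rule be accurate at $A$.
\begin{enumerate}
 \item[(i)] If $\|A\|/2\le\tau\le2\|A\|$, then
 \begin{equation}\label{eq:stable}
  \|\hat Y-f(A)B\|\le\gamma\bigl[\|f(A)\|+64\min\{m,n\}\,\|A\|\,\|L_f(A)\|\bigr]\|B\|.
 \end{equation}
 \item[(ii)] If $f(z)=z^\alpha$ with $0<\alpha<1$, $\tau=0$, and $g(s)\le2s^\alpha$ for $s=\smin(A)$, then \eqref{eq:stable} holds with $n/\alpha$ in place of $\min\{m,n\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
For $\|E\|\le1$, the function $\zeta\mapsto(g-f)(A+\zeta E)$ is analytic in $|\zeta|<\Delta(A)$.
Cauchy's estimate on $|\zeta|=\delta$ and \eqref{eq:acc} give $\|L_g(A,E)-L_f(A,E)\|\le\|L_f(A)\|/2$.
By applying Theorem \ref{thm:cond} to $g$, we obtain
\begin{equation}\label{eq:Gamma}
 \frac12\|L_f(A)\|\le\Gamma\le\frac32\min\{m,n\}\,\|L_f(A)\|.
\end{equation}
Moreover, Lemma \ref{lem:round} and \eqref{eq:acc} with $A'=A$ imply
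\begin{equation}\label{eq:total}
 \|\hat Y-f(A)B\|\le\gamma\bigl[\|f(A)\|+\|A\|\|L_f(A)\|+(\|A\|+\tau)(4\Gamma+5\Gamma')\bigr]\|B\|.
\end{equation}
It remains to bound $\Gamma'$.

In case (i), $1/(t_k+\tau)\le2/(t_k+\|A\|)\le2\|R_k\|$, and hence $\Gamma'\le2\Gamma$.
Therefore, $(\|A\|+\tau)(4\Gamma+5\Gamma')\le42\|A\|\Gamma$, and \eqref{eq:stable} follows from \eqref{eq:Gamma} and \eqref{eq:total}.

In case (ii), we use $s-t\le\smin(tI+A)\le s+t$.
If $t_k\ge s/2$, then $1/t_k\le3/(s+t_k)\le3\|R_k\|$.
If $t_k<s/2$, then $\|R_k\|\le1/(s-t_k)\le3/(s+t_k)$.
Thus, $\Gamma'\le3\Gamma+3g(s)/s\le3\Gamma+6s^{\alpha-1}$.
By Theorem \ref{thm:cond},
\begin{equation*}
 \alpha s^{\alpha-1}=\int\frac{\dd{\mu(t)}}{(t+s)^2}\le\int\|R(t)\|^2\dd{\mu(t)}\le n\|L_f(A)\|.
\end{equation*}
Hence, $4\Gamma+5\Gamma'\le19\Gamma+30s^{\alpha-1}\le59(n/\alpha)\|L_f(A)\|$, and we conclude by \eqref{eq:total}.
\end{proof}

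\begin{remark}
Part (ii) covers Algorithm 1 of \cite{tatsuoka}, which is a positive rule with $\tau=0$.
Its truncation and discretization errors tend to zero uniformly on compact sets of matrices with $\Delta>0$.
The conditions on the rule therefore hold if its truncation tolerance is small enough and, for that tolerance, $m$ is large enough.
The choice $\tau\approx\|A\|$ removes the factor $1/\alpha$ without additional solves.
\end{remark}

\begin{remark}
For $B=I$, the proof of Lemma \ref{lem:round} gives $\frac23\|R_k\|\le\|\hat X_k\|\le2\|R_k\|$.
By \eqref{eq:Gamma}, the by-product $\sum_kw_k\|\hat X_k\|^2$ lies between $\frac29\|L_f(A)\|$ and $6\min\{m,n\}\|L_f(A)\|$.
Thus, an accurate rule also delivers a two-sided estimate of the condition number.
\end{remark}

\section{Accurate rules for nonnormal matrices}\label{sec:rules}
In this section, $f$ is one of the functions \eqref{eq:examples}, condition \eqref{eq:posed} holds, and $\|A\|/2\le\tau\le2\|A\|$.
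Since $f(\tau z)-f(\tau)=\tau^\alpha(f(z)-f(1))$, a rule $(t_k,w_k)$ that is accurate at $A/\tau$ with base point $1$ yields the rule $(\tau t_k,\tau^{1+\alpha}w_k)$, which is accurate at $A$ with base point $\tau$.
We therefore construct the rules for
\begin{equation*}
 \tau=1,\qquad 1/2\le\|A\|\le2,\qquad\text{and hence}\qquad\delta\le1/4.
\end{equation*}

For an eigenvalue $\lambda$ of $A$, we have $\|L_f(A)\|\ge\|L_f(A,I)\|\ge|f'(\lambda)|\ge f'(1)/2$.
Fix $A'$ with $\|A'-A\|\le\delta$, and put
\begin{equation*}
 G(t)=\frac{1}{1+t}(A'-I)(tI+A')^{-1}.
\end{equation*}
To verify \eqref{eq:acc}, it suffices to prove
\begin{equation}\label{eq:goal}
 \Bigl\|\int_0^\infty c_\alpha t^\alpha G(t)\dd{t}-\sum_kw_kG(t_k)\Bigr\|\le\frac{f'(1)\,\delta}{4}.
\end{equation}
We shall use $c_\alpha\le f'(1)$ and $c_\alpha/(1-\alpha)\le2f'(1)$.
These are clear for the logarithm, and for the power they follow from $c_\alpha\le\min\{\alpha,1-\alpha\}$.

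\begin{lemma}\label{lem:G}
Let $t\in\bbC$ satisfy $\smin(tI+A)\ge2\delta$ and at least one of $\rmRe t\ge0$, $|t|\le1/2$, and $|t|\ge2$.
Then, $G$ is analytic at $t$, and $\|G(t)\|\le60\,\delta^{-1}(1+|t|)^{-2}$.
\end{lemma}

\begin{proof}
Let $R'=(tI+A')^{-1}$.
We have $\|A'\|\le3$, $\|R'\|\le1/\delta$, and $|t|\|R'\|=\|I-A'R'\|\le4/\delta$.
Hence, $(1+|t|)\|R'\|\le5/\delta$.
In addition, $\|A'-I\|\le4$, and $|1+t|\ge(1+|t|)/3$ in each of the three cases.
\end{proof}

\subsection{DE formula}
We use $t(x)=\exp(\pi\sinh(x)/2)$, which is the transformation of \cite{tatsuoka} written in terms of the shift.
The number of abscissas depends on an angle $\theta\in(0,\pi/2]$ such that
\begin{equation}\label{eq:sector}
 \smin(tI+A)\ge2\delta\qquad\text{whenever }|\arg t|\le\theta.
\end{equation}
In other words, the $2\delta$-pseudospectrum of $A$ avoids a sector around the branch cut.
The value $\theta=\Delta(A)/6$ is always admissible: for $|t|\le3$ we have $\smin(tI+A)\ge\Delta(A)-3\theta$, and for $|t|\ge3$ we have $\smin(tI+A)\ge1$.
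If $A+A^\top$ is positive semidefinite, then $\theta=\pi/3$ is admissible, because $\smin(tI+A)\ge\max\{|t|/2,\smin(A)-|t|\}\ge\smin(A)/3$ in that sector.

\begin{proposition}\label{prop:de}
Assume \eqref{eq:sector}, and let $\Lambda=\log(8\kappa(A))$ and $\Theta=\log(8000/\delta^2)$.
If
\begin{equation*}
 0<h\le\frac{2\theta}{\Lambda\Theta},\qquad Mh\ge\asinh\left(\frac{2\Theta}{\pi(1-\alpha)}\right),
\end{equation*}
then the rule $t_k=t(kh)$, $w_k=\frac{\pi}{2}c_\alpha h\cosh(kh)\,t_k^{1+\alpha}$, $k=-M,\dots,M$, is accurate at $A$.
\end{proposition}

\begin{proof}
The rule is the truncated trapezoidal rule for
\begin{equation*}
 F(z)=\frac{\pi}{2}c_\alpha\cosh(z)\exp\bigl((1+\alpha)\pi\sinh(z)/2\bigr)\,G(t(z)).
\end{equation*}
Let $z=x+\rmi y$ with $|y|\le d:=\theta/(3\Lambda)$.
Then, $\cos y\ge1/2$, and $t(z)=\rme^{\xi+\rmi\psi}$ with $\xi=\frac\pi2\sinh x\cos y$ and $\psi=\frac\pi2\cosh x\sin y$.

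First, we check that Lemma \ref{lem:G} applies at $t=t(z)$.
If $|\xi|\le\Lambda$, then $|\psi|\le d\,\frac\pi2(1+|\sinh x|)\le d(\pi/2+2\Lambda)\le\theta$, and we use \eqref{eq:sector}.
If $\xi>\Lambda$, then $|t|\ge8$ and $\smin(tI+A)\ge6$.
If $\xi<-\Lambda$, then $|t|\le\smin(A)/4\le1/2$ and $\smin(tI+A)\ge6\delta$.
Thus, $F$ is analytic in the strip, and
\begin{equation}\label{eq:major}
 \|F(x+\rmi y)\|\le\frac{60c_\alpha}{\delta}\,\frac\pi2\cosh(x)\,\rme^{-(1-\alpha)|\xi|}.
\end{equation}
By substituting $\xi$ for $x$, we get $\int_{-\infty}^\infty\|F(x+\rmi y)\|\dd{x}\le240c_\alpha/[\delta(1-\alpha)]\le480f'(1)/\delta$.

Next, we recall \cite[Thm.~5.1]{trefethen}: if a scalar function is analytic in $|\rmIm z|<d$, tends to zero uniformly at infinity there, and has $L^1$ norm at most $c$ on each horizontal line in this strip, then the infinite trapezoidal rule has error at most $2c/(\rme^{2\pi d/h}-1)$.
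We apply it to $a^*F(z)b$ for arbitrary unit vectors $a,b$.
Since $2\pi d/h\ge\Theta$, the discretization error is at most
\begin{equation*}
 \frac{960f'(1)}{\delta(\rme^\Theta-1)}\le\frac{f'(1)\,\delta}{8}.
\end{equation*}

Finally, for $y=0$, the right-hand side of \eqref{eq:major} is even and decreases on $x\ge Mh$, because $(1-\alpha)\frac\pi2\cosh x\ge\Theta>1$ there.
Comparison with its integral bounds the omitted terms by $240f'(1)\delta^{-1}\rme^{-\Theta}\le f'(1)\delta/8$.
This proves \eqref{eq:goal}.
\end{proof}

\subsection{A composite Gauss rule}
When $\theta$ is small, the DE formula is expensive.
We now remove the dependence on $\theta$.
Suppose that we know the eigenvalues $\lambda_1,\dots,\lambda_n$ of some matrix $\hat A$ with $\|\hat A-A\|\le\delta$.
A backward stable eigenvalue solver provides such numbers, although they may be far from the eigenvalues of $A$.
Let $\zeta_1,\dots,\zeta_{2n}$ be the numbers $\pm\sqrt{-\lambda_j}$.
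They are nonreal because $\Delta(\hat A)\ge7\delta$.
With $\zeta_0=0$, we define
\begin{equation*}
 \rho(x)=\sum_{j=0}^{2n}\frac1{|x-\zeta_j|}\qquad(x>0).
\end{equation*}
The following lemma is a matrix version of the classical growth estimate for rational functions with prescribed poles \cite{walsh}.

\begin{lemma}\label{lem:disc}
If $x>0$ and $|\zeta-x|\le1/(4\rho(x))$, then $\rmRe(\zeta^2)>0$ and $\smin(\zeta^2I+A)\ge2\delta$.
\end{lemma}

\begin{proof}
We have $|\zeta-x|\le|x-\zeta_j|/4$ for all $j$, and the case $j=0$ gives the first assertion.
The function $\Phi(\zeta)=(\zeta^2I+\hat A)^{-1}$ is a matrix polynomial divided by $\prod_{j=1}^{2n}(\zeta-\zeta_j)$.
It vanishes at infinity, and its norm is at most $1/(7\delta)$ on $\bbR$.
Suppose that $\rmIm\zeta\ge0$; the other case is symmetric.
The product of $\Phi(\zeta)$ and $\prod_{\rmIm\zeta_j>0}(\zeta-\zeta_j)/(\zeta-\bar\zeta_j)$ is analytic in the closed upper half-plane, and the scalar factor has modulus one on $\bbR$.
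By the maximum principle,
\begin{equation*}
 7\delta\|\Phi(\zeta)\|\le\prod_{\rmIm\zeta_j>0}\frac{|\bar\zeta-\zeta_j|}{|\zeta-\zeta_j|}
 \le\exp\Bigl(\sum_{j=1}^{2n}\frac{2\rmIm\zeta}{|\zeta-\zeta_j|}\Bigr)
 \le\exp\Bigl(\frac{2}{4\rho(x)}\cdot\frac43\rho(x)\Bigr)<2.
\end{equation*}
Therefore, $\smin(\zeta^2I+A)\ge7\delta/2-\delta\ge2\delta$.
\end{proof}

Algorithm \ref{alg:rule} integrates in the variable $x=\sqrt t$ on intervals that lie well inside these discs.

\begin{algorithm}[ht]
\caption{Composite Gauss rule for $1/2\le\|A\|\le2$}\label{alg:rule}
\begin{algorithmic}[1]
 \Statex \textbf{Input} $\alpha\in[0,1)$, $\delta$, and $\lambda_1,\dots,\lambda_n$.
 \State $p=\lceil\log_2(32/\delta)\rceil$
 \State Start with the intervals $[2^j,2^{j+1}]$, $j=-p,\dots,p-1$
 \State While an interval of length $\ell$ and midpoint $x$ has $\ell\rho(x)>1/12$, bisect it
 \State For each node $x$ and weight $\omega$ of the $p$-point Gauss--Legendre rule on each interval, include the abscissa $t=x^2$ with the weight $w=2c_\alpha\omega x^{2\alpha+1}$
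 \State Include the abscissa $b=4^p$ with the weight $c_\alpha b^{1+\alpha}/(1-\alpha)$
 \Statex \textbf{Output} the abscissas and weights
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:gauss}
Algorithm \ref{alg:rule} returns a positive rule that is accurate at $A$ and has $\calO(np^2)$ abscissas, with an absolute implied constant.
\end{proposition}

\begin{proof}
We use only that the final intervals have $\ell\rho(x)\le1/8$ and that the bisected ones have $\ell\rho(x)>1/16$.
Thus, a relative error of 20\% in evaluating $\rho$ is harmless.
The bisection terminates because $\rho$ is bounded on $[2^{-p},2^p]$.

First, we prove \eqref{eq:goal}.
For a final interval, Lemmas \ref{lem:G} and \ref{lem:disc} show that $2c_\alpha\zeta^{2\alpha+1}G(\zeta^2)$ is analytic and bounded in norm by $H=120c_\alpha/\delta$ on the disc $|\zeta-x|\le2\ell$.
On the interval, its Taylor polynomial of degree $2p-1$ about $x$ has error at most $H\sum_{k\ge2p}4^{-k}=\frac43H16^{-p}$.
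The Gauss rule integrates this polynomial exactly, and its weights are positive with sum $\ell$.
Hence, its error is at most $\frac83\ell H16^{-p}$.
Since the lengths sum to less than $2^p$ and $2^p\ge128$, the total error for $1/b\le t\le b$ is at most $320c_\alpha8^{-p}/\delta\le3f'(1)/(b\delta)$.

By Lemma \ref{lem:G}, the integral over $0\le t\le1/b$ is at most $60f'(1)/(b\delta)$ in norm.
For $t\ge b$, we have
\begin{equation*}
 t^2G(t)=\frac{t}{1+t}(A'-I)\bigl[I-A'(tI+A')^{-1}\bigr],\qquad\|A'(tI+A')^{-1}\|\le\frac6t,
\end{equation*}
and so $\|t^2G(t)-(A'-I)\|\le28/b$.
The error of Step 5 is therefore
\begin{equation*}
 \Bigl\|\int_b^\infty c_\alpha t^{\alpha-2}\bigl[t^2G(t)-b^2G(b)\bigr]\dd{t}\Bigr\|
 \le\frac{56}{b}\,\frac{c_\alpha}{1-\alpha}\le\frac{28f'(1)}{b\delta}.
\end{equation*}
The three errors add up to at most $91f'(1)/(b\delta)$, and $b\ge1024/\delta^2$.
This proves \eqref{eq:goal}.

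Next, we count the intervals.
From $|y-\zeta_j|\le|x-\zeta_j|(1+|y-x|\rho(x))$, it follows that $\rho(y)\ge\rho(x)/(1+|y-x|\rho(x))$.
Thus, the integral of $\rho$ over either half of a bisected interval is at least $\log(1+\ell\rho(x)/2)>1/33$.
The number of final intervals is consequently at most $2p+33\int_{2^{-p}}^{2^p}\rho(x)\dd{x}$.
For $j\ge1$, we have $|\zeta_j|\le3/2$, and $-\zeta_j^2$ is an eigenvalue of $\hat A$.
Hence,
\begin{equation*}
 7\delta\le\Delta(\hat A)\le|(\rmRe\zeta_j)^2-\zeta_j^2|\le3|\rmIm\zeta_j|,
\end{equation*}
and in particular $|\rmIm\zeta_j|\ge2^{-p}$.
Each of these $2n$ terms of $\rho$ therefore has integral at most $2\asinh(4^p)=\calO(p)$, and the term $1/x$ has integral $2p\log2$.
There are thus $\calO(np)$ intervals, each with $p$ abscissas.
\end{proof}

\subsection{Forward stable algorithms}
Combining Theorem \ref{thm:stable}(i) with Propositions \ref{prop:de} and \ref{prop:gauss} proves our main result.

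\begin{theorem}\label{thm:main}
Let $f(z)=z^\alpha$ with $0<\alpha<1$, or let $f(z)=\log(z)$ and $\alpha=0$.
Let the arithmetic satisfy \eqref{eq:M1} and \eqref{eq:M2}, and let $A\in\bbR^{n\times n}$ satisfy $\Delta(A)\ge8\gamma\|A\|$.
Then, Algorithm \ref{alg:eval} with $\|A\|/2\le\tau\le2\|A\|$ satisfies the forward error bound \eqref{eq:stable} for each of the following rules, scaled by $\tau$:
\begin{enumerate}
 \item[(i)] the DE formula of Proposition \ref{prop:de}, given an angle $\theta$ as in \eqref{eq:sector}, for which one can take
 \begin{equation*}
  m=\calO\left(\frac{\log(8\kappa(A))}{\theta}\,\log\frac1\gamma\,\log\frac{\log(1/\gamma)}{1-\alpha}\right);
 \end{equation*}
 \item[(ii)] the rule of Algorithm \ref{alg:rule}, given the eigenvalues of any matrix within distance $\gamma\|A\|$ of $A$, for which $m=\calO(n\log^2(1/\gamma))$.
\end{enumerate}
The implied constants are absolute.
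\end{theorem}

\begin{remark}
For a dense matrix and $B=I$, Algorithm \ref{alg:eval} costs $\calO(mn^3)$ operations.
This is cubic up to logarithmic factors in case (i) with fixed $\theta$, and it is $\calO(n^4\log^2(1/\gamma))$ in case (ii).
For a single vector $B$, one reduction to Hessenberg form lowers the cost to $\calO(n^3+mn^2)$.
In that case, \eqref{eq:stable} still refers to the condition number of $f(A)$, and not to that of the product $f(A)B$.
\end{remark}

\section{Comparison with Schur-based algorithms and the complex case}\label{sec:compare}
In this section, $f$ is a fixed function from \eqref{eq:examples}.
Its Taylor coefficients
\begin{equation*}
 f_r=\frac{f^{(r)}(1)}{r!}=(-1)^{r-1}\int(1+t)^{-r-1}\dd{\mu(t)}\qquad(r\ge1)
\end{equation*}
are all nonzero.
We denote the unit coordinate vectors by $e_k$.

\subsection{Instability of Schur-based algorithms}
The square root $U$ of an upper triangular matrix $T$ is computed in \cite{bjorck} by
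\begin{equation}\label{eq:BH}
 U_{kk}=\sqrt{T_{kk}},\qquad U_{kl}=\frac{T_{kl}-\sum_{k<r<l}U_{kr}U_{rl}}{U_{kk}+U_{ll}}\quad(k<l).
\end{equation}
We show that this step can erase information on which $f(T)$ depends strongly.
We assume binary arithmetic with rounding to nearest and without overflow or underflow.

\begin{theorem}\label{thm:schur}
Let $q\ge2$ and $n=3q+3$.
There are $c,C>0$, depending only on $q$ and $f$, such that for all sufficiently small $u$ there exist real unit upper triangular floating-point matrices $T_+$ and $T_-$ of order $n$ with the following properties.
\begin{enumerate}
 \item[(i)] Both $u\cond(f,T_\pm)$ and $u\|T_\pm\|/\Delta(T_\pm)$ are at most $Cu^{(q-1)/(2q)}$.
 \item[(ii)] The two matrices have the same first superdiagonal, and the recurrence \eqref{eq:BH}, with any order of summation, returns the same computed square root for both.
 \item[(iii)] Every matrix $Y$ satisfies $\|Y-f(T)\|\ge c\|f(T)\|$ for at least one $T\in\{T_+,T_-\}$.
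\end{enumerate}
\end{theorem}

\begin{proof}
Let $i=q+1$ and $j=2q+2$.
Let $J$ be the direct sum of three nilpotent upper Jordan blocks of order $q+1$.
Let $S$ be the identity matrix with the diagonal blocks in positions $(i,i+1)$ and $(j,j+1)$ replaced by $\left[\begin{smallmatrix}1&1\\-1&1\end{smallmatrix}\right]$, and put $N=SJS^{-1}$.
Then, $N^{q+1}=0$, and the entries of $N$ are dyadic rationals.

Define $\lev(k)$ as $k$ for $k\le i$, as $k-1$ for $i<k\le j$, and as $k-2$ for $k>j$.
The matrix $S$ couples only indices of equal level, and $J$ couples only consecutive levels.
Hence,
\begin{equation}\label{eq:level}
 (N^r)_{kl}\ne0\quad\text{implies}\quad\lev(l)-\lev(k)=r.
\end{equation}
In particular, $N$ is strictly upper triangular and $N_{ij}=0$.
From $J^q=e_1e_i^\top+e_{i+1}e_j^\top+e_{j+1}e_n^\top$, we find
\begin{equation}\label{eq:entries}
 (N^q)_{1i}=\tfrac12,\qquad(N^q)_{ij}=\tfrac12,\qquad(N^q)_{jn}=1.
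\end{equation}
Let $K$ be the power of two with $4^{-q}<uK^{2q}\le1$, and define
\begin{equation*}
 T_0=I+KN,\qquad T_\pm=T_0\pm\eta\,e_ie_j^\top,\qquad\eta=\beta uK^q,
\end{equation*}
where $\beta\le1$ is a power of two that depends only on $q$ and is chosen below.
For small $u$, these are floating-point matrices, and they share the first superdiagonal.

First, we show (ii).
The exact square root of $T_0$ is $U=\sum_{r=0}^q\binom{1/2}{r}K^rN^r$, and the binomial coefficients are dyadic rationals.
By \eqref{eq:level}, every term and every partial sum in the numerator of \eqref{eq:BH} equals $K^{\lev(l)-\lev(k)}$ times an element of a finite set $\mathcal F$ of dyadic rationals that depends only on $q$.
The denominator is $2$.
For small $u$, the computation for $T_0$ is therefore exact.

Choose $\beta\le|x|/4$ for all nonzero $x\in\mathcal F$.
Then, $xK^q\pm\eta$ is rounded to $xK^q$ for these $x$.
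For $T_\pm$, the only new term is $\pm\eta$ in the numerator of $U_{ij}$.
By induction over the additions, each computed partial sum equals its value for $T_0$, except that a zero may be replaced by a number of modulus $\eta$.
The full sum for $T_0$ is $2U_{ij}=\binom{1/2}{q}K^q\ne0$.
Thus, the computed $U_{ij}$ is unchanged, and so are all the entries computed after it.

Next, we show (iii).
Put $R_0(t)=(tI+T_0)^{-1}=\sum_{r=0}^q(-KN)^r(1+t)^{-r-1}$.
Because $e_j^\top R_0(t)e_i=0$, we have exactly
\begin{equation}\label{eq:Rpm}
 (tI+T_\pm)^{-1}=R_0(t)\mp\eta R_0(t)e_ie_j^\top R_0(t).
\end{equation}
Substitution in \eqref{eq:class} gives
\begin{equation*}
 f(T_\pm)=f(1)I+\sum_{r=1}^qf_rK^rN^r\pm\eta\sum_{r,s=0}^qf_{r+s+1}K^{r+s}N^re_ie_j^\top N^s.
\end{equation*}
Since $4^{-q}\beta<\eta K^q\le1$, it follows that $\|f(T_\pm)\|=\calO(K^q)$.
By \eqref{eq:level} and \eqref{eq:entries}, the $(1,n)$ entry of $f(T_+)-f(T_-)$ is $f_{2q+1}\eta K^{2q}$, whose modulus is at least $4^{-q}\beta|f_{2q+1}|K^q$.
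The triangle inequality yields (iii).

Finally, we show (i).
The $(1,i)$ entry of $f(T_\pm)$ is $f_qK^q/2$, and so $\|f(T_\pm)\|\ge|f_q|K^q/2$.
By \eqref{eq:Rpm}, $\|(tI+T_\pm)^{-1}\|=\calO(K^q/(1+t))$.
Hence, $1/\Delta(T_\pm)=\calO(K^q)$, and $\|L_f(T_\pm)\|=\calO(K^{2q})$ by \eqref{eq:frechet}.
Since $\|T_\pm\|=\calO(K)$, both quantities in (i) are $\calO(uK^{q+1})=\calO(u^{(q-1)/(2q)})$.
\end{proof}

Theorem \ref{thm:schur} applies to every algorithm that computes a square root of $T_\pm$ by \eqref{eq:BH} and afterwards refers to the input only through its diagonal and first superdiagonal.
This includes the Schur method for the square root \cite{bjorck}.
It also includes the Schur-based algorithms of \cite{almohy,higham-lin,higham-lin2}.
They take square roots until quantities formed from $\|(T-I)^r\|_1^{1/r}$, $r\le5$, are small, and for $q\ge5$ all these quantities are at least a constant times $K$ at $T=T_\pm$.
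On one of the two matrices, each of these algorithms thus has a relative error of at least $c$, however small $u$ is.
By property (i) and Theorem \ref{thm:main}(ii), quadrature in the same precision has a relative error $\calO(u^{(q-1)/(2q)})$ on both.

\subsection{Complex matrices}
For a complex matrix, the square in \eqref{eq:square} can change sign or phase.
The following proposition shows that the resulting cancellation cannot be avoided by moving the abscissas, even when the spectrum is $\{1\}$.

\begin{proposition}\label{prop:complex}
There are matrices $A_K\in\bbC^{7\times7}$, $K\ge1$, with spectrum $\{1\}$, and constants $c,C>0$ depending only on $f$, with the following properties.
First, $\|L_f(A_K,E)\|\le CK^3\|E\|$ for all complex $E$, and $\|f(A_K)\|\le CK^2$.
Second, let $g(z)=\beta_0+\beta_1z-\sum_kw_k/(t_k+z)$ have arbitrary complex coefficients and abscissas $t_k\ne-1$, and suppose that $|g^{(5)}(1)|\ge|f^{(5)}(1)|/2$.
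Then, there are matrices $E_k$ of norm one such that
\begin{equation*}
 \Bigl\|\sum_kw_k(t_kI+A_K)^{-1}E_k(t_kI+A_K)^{-1}\Bigr\|\ge cK^4.
\end{equation*}
\end{proposition}

\begin{proof}
Put $y=1/(1+t)$.
Let $P_0,\dots,P_3$ be the real orthonormal polynomials for the bilinear form $\langle P,Q\rangle=\int y^6P(y)Q(y)\dd{\mu(t)}$, and let $p_1=P_0+\rmi P_1$ and $p_2=P_2\pm\rmi P_3$.
Then, $\langle p_a,p_b\rangle=0$ for all $a,b\in\{1,2\}$.
The only zero of $p_1$ is nonreal, and the zeros of $P_2$ are real.
We can therefore choose the sign so that $p_1$ and $p_2$ have no common zero.
It follows that $|p_1|^2+|p_2|^2\ge c'>0$ on $\bbC$.

Define $D\in\bbC^{2\times4}$ by $D(y^3,y^2,y,1)^\top=(p_1(y),p_2(y))^\top$.
With the nilpotent upper Jordan block $J_4$ of order four, let
\begin{equation*}
 A_K=\begin{bmatrix}I_2&KD&0\\0&I_4-J_4&Ke_4\\0&0&1\end{bmatrix}.
\end{equation*}
Block back substitution shows that $R(t)=(tI+A_K)^{-1}$ has the entries $R(t)_{a7}=K^2y^3p_a(y)$ for $a=1,2$, and that its other entries are $\calO(K/(1+t))$ for $t\ge0$.
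In \eqref{eq:frechet}, the terms of order $K^4$ are multiples of $\langle p_a,p_b\rangle$, and hence they vanish.
Together with \eqref{eq:class}, this proves the first property.

Let $y_k=1/(1+t_k)$.
Since $g^{(5)}(1)/5!=\sum_kw_ky_k^6$, we have
\begin{equation*}
 \sum_{a=1}^2\sum_k|w_k|\,|R(t_k)_{a7}|^2\ge c'K^4\sum_k|w_k||y_k|^6\ge\frac{c'|f_5|}{2}K^4.
\end{equation*}
Choose the index $a$ that contributes at least half of this sum, and let $E_k=\omega_ke_7e_a^\top$ with $|\omega_k|=1$.
The $(a,7)$ entry of $\sum_kw_kR(t_k)E_kR(t_k)$ is $\sum_k\omega_kw_kR(t_k)_{a7}^2$, and the $\omega_k$ can be chosen to make all its terms nonnegative.
\end{proof}

The condition on $g^{(5)}(1)$ holds for every sufficiently good approximation of $f$ on a fixed disc around $1$.
For all such rules, the worst-case first-order effect of independent backward errors in the solves exceeds that of a perturbation of the input by an unbounded factor.

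\section{Conclusion}\label{sec:concl}
For real matrices, the absolute condition numbers of $A^\alpha$ and $\log(A)$ are determined, up to a factor $n$, by the resolvent norm on the negative real axis.
As a result, accurate positive quadrature rules are forward stable for every real matrix that is not within rounding distance of the branch cut, and $\calO(n\log^2(1/u))$ real linear solves always suffice.
The standard Schur-based algorithms do not have this property.
Thus, the real-axis representation has an advantage in worst-case accuracy, in addition to its known advantages in sparse and parallel computation.

Our results are normwise worst-case statements, and we have not carried out numerical experiments.
For dense matrices, the Schur-based algorithms remain much cheaper.
We leave open whether forward stability can be achieved in working precision with $\calO(n^3)$ operations for all real matrices, and by which algorithm it can be achieved for complex matrices.

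\end{document}
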